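# Deadlines of Order $m\log m$ for Regionally Valid High Order Control Lyapunov-Barrier Functions on Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** High Order Control Lyapunov-Barrier Functions (HOCLBFs) certify that an initially violated constraint will hold from a deadline onward, which allows them to enforce Signal Temporal Logic (STL) formulae. In this paper, we determine how short this deadline can be under a control bound. We consider a chain of $m$ integrators that starts at rest, for which the minimum time has order $m$. The defining inequality of a HOCLBF cannot hold globally for this system, so we require it only on a bounded region around the rest states. Under this requirement, the shortest certified deadline has order $m^2$ for power functions and order $m\log m$ for arbitrary time-invariant extended class $\mathcal K$ functions. Both lower bounds are matched, up to absolute constants, by explicit constructions. We also give an explicit bound for small $m$ and illustrate it on a jerk-limited vehicle.

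## I. Introduction

Control Barrier Functions (CBFs) turn a state constraint into a constraint on the control that can be imposed in a Quadratic Program (QP) [2]. High order CBFs [3] do so for relative degree $m$ through a cascade of $m$ class $\mathcal K$ functions, and time-varying CBFs enforce STL formulae [4]. Xiao, Belta and Cassandras [1] introduced HOCLBFs to meet STL deadlines without time-varying functions. They place fractional powers in the cascade and bound the time at which the constraint becomes true. They leave feasibility under tight control bounds to future work.

Recent works have addressed parts of this question. For relative degree one, [5] obtains feasibility by tightening the constraint, and [6] finds the minimum recovery time of a shrinking tube. Lower bounds on arrival times under a gain budget are given in [7], which leaves the effect of the plant structure open. An example in which no choice of functions gives a high order CBF appears in [8]. Restrictions on the exponents of nested fractional powers are known from terminal sliding mode control [9]. To our knowledge, no earlier work determines how the deadline grows with $m$ when all functions in the cascade are optimized.

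In this paper, we find this growth for the system $b^{(m)}=u$, $|u|\le M$, starting at rest at distance $d$ from the set $\{b\ge0\}$. We require the HOCLBF inequality on the region $D$ of Def. 2. In units of $\sigma:=(d/M)^{1/m}$, the results are as follows.

| Method | Shortest deadline |
|---|---|
| Time-optimal control | $(m!)^{1/m}=\Theta(m)$ |
| HOCLBF valid on $D$, arbitrary functions | $\Theta(m\log m)$ |
| HOCLBF valid on $D$, power functions as in [1] | $\Theta(m^2)$ |

Thus, a better choice of functions improves the deadlines of [1] by a factor of order $m/\log m$, and no choice does more. For a given deadline, every such HOCLBF needs at least $(c\ln m)^m$ times the control authority of the time-optimal controller, where $c>0$ is an absolute constant. Stopping on the boundary does not explain this loss, since time-optimal rest-to-rest motion takes time of order $m$ [10].

## II. Preliminaries

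Consider the system
$$b^{(m)}=u,\qquad |u|\le M,\qquad m\ge2, \tag{1}$$
with state $x=(b,\dot b,\dots,b^{(m-1)})$ and initial state $x^0=(-d,0,\dots,0)$, $d>0$. The STL formula $\mathcal G_{[t_a,t_b]}(b\ge0)$ requires $b(t)\ge0$ for all $t\in[t_a,t_b]$. It can be satisfied if and only if $t_a\ge T^*:=(m!)^{1/m}\sigma$.

### A. High Order Control Lyapunov-Barrier Functions

**Definition 1** (*Cascade* [1]). A cascade consists of continuous, strictly increasing functions $\beta_1,\dots,\beta_m:\mathbb R\to\mathbb R$ with $\beta_i(0)=0$, where $\beta_i$ is $C^{m-i}$ on $(-\infty,0)$. It defines
$$\psi_0:=b,\qquad \psi_i:=\dot\psi_{i-1}+\beta_i(\psi_{i-1}),\quad i=1,\dots,m. \tag{2}$$

The power functions of [1] are $\beta_i(s)=p_i\,\mathrm{sign}(s)|s|^{q_i}$. Where $\psi_0,\dots,\psi_{m-1}$ are negative, they form a triangular change of the state coordinates, and $\psi_m=u-\kappa(x)$ for a function $\kappa$.

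Def. 5 of [1] asks that $\sup_{|u|\le M}\psi_m\ge0$, i.e., $\kappa\le M$, at every state. No cascade achieves this for (1). Indeed, start from a rest state with $b<0$ and $\beta_1'(b)>0$, and let $b^{(m-1)}\to-\infty$. This variable enters $\dot\psi_{m-1}$ linearly with coefficient $\sum_{i<m}\beta_i'(\psi_{i-1})>0$, so $\kappa\to\infty$. We therefore weaken the requirement.

**Definition 2** (*Valid cascade*). A cascade is valid if $\kappa\le M$ on
$$D:=\{x:\ -d\le b<0,\ \ 2\beta_i(\psi_{i-1})<\psi_i<0,\ \ i=1,\dots,m-1\}.$$

The last conditions say that $|\dot\psi_{i-1}|<|\beta_i(\psi_{i-1})|$. In other words, $D$ consists of the states at which $\psi_0,\dots,\psi_{m-2}$ change more slowly than their prescribed rates. It contains every rest state with $-d\le b<0$.

### B. Certified Deadline

We use the comparison principle: if $\beta$ is increasing, $\dot\zeta+\beta(\zeta)\ge\dot\xi+\beta(\xi)$ a.e. and $\zeta(0)\ge\xi(0)$, then $\zeta\ge\xi$. It needs no Lipschitz condition, since $\xi-\zeta$ cannot increase while it is positive. Let $\xi$ solve
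$$\dot\xi_{i-1}=\xi_i-\beta_i(\xi_{i-1}),\qquad \xi_{i-1}(0)=\psi_{i-1}(x^0),\qquad \xi_m:=0. \tag{3}$$
Suppose that $\psi_0,\dots,\psi_{m-1}$ are absolutely continuous along a trajectory from $x^0$, and that $\psi_m\ge0$ a.e. Then $\psi_i\ge\xi_i$ for all $i$, with equality if $\psi_m\equiv0$.

Each $\xi_i$ is nonpositive and nondecreasing. To see the latter, suppose $\xi_i$ is nondecreasing and note that $\dot\xi_{i-1}(0)\ge0$. Comparison with a constant gives $\xi_{i-1}(s)\ge\xi_{i-1}(0)$ for $s\geq 0$, and a second comparison gives $\xi_{i-1}(\cdot+s)\ge\xi_{i-1}$. The same argument shows that every trajectory from $x^0$ with $\psi_m\ge0$ stays in $D$ until $\psi_{m-1}$ reaches zero.

**Definition 3** (*Certified deadline*). $T:=\inf\{t:\xi_0(t)=0\}$.

The constraint $\psi_m\ge0$ thus guarantees $\mathcal G_{[t_a,t_b]}(b\ge0)$ whenever $t_a\ge T$. For power functions with $q_i<1$, $T$ is the bound $t_{up}$ of [1, Thm. 3] evaluated along (3). Since $\xi_1\le0$,
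$$T\ge\tau:=\int_0^d\frac{dy}{g(y)},\qquad g(y):=-\beta_1(-y). \tag{4}$$

### C. Growth of Polynomials

We use Bernstein's lemma [11]: if a polynomial $P$ has degree at most $k$, then
$$|P(z)|\le(2|z|+1)^k\max_{[-1,1]}|P|,\qquad z\in\mathbb C. \tag{5}$$

## III. Problem Formulation and Approach

**Problem 1.** Given $m,d,M$, find the infimum of $T$ over all valid cascades, and over all valid cascades of power functions.

Our approach is as follows. The region $D$ contains trajectories on which $\psi_1$ is constant, and these involve only $g$. Validity bounds their $m$-th derivative from one side. We convert this into a two-sided bound on the lower derivatives. We then show that, for large $m$, these bounds force $g'$ to stay bounded on a range that extends down to $y=m^{-cm}$. Crossing this range takes time of order $m\log m$. The matching construction is nearly linear down to $y=1/m!$ and behaves like a fractional power below that level.

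Rescaling $b$ by $d$ and time by $\sigma$ preserves validity and power functions. All lemmas and proofs therefore take $d=M=1$.

## IV. Deadlines of High Order Control Lyapunov-Barrier Functions

### A. Consequences of Validity

In this subsection and the next, the cascade is valid.

**Lemma 1.** Let $\dot y=\gamma-g(y)$ for a constant $\gamma$. Then $y^{(m)}\ge-1$ as long as $0<y\le1$ and $0<\gamma<2g(y)$.

*Proof.* Along $b=-y$ we have $\psi_1=-\gamma$. Hence $\psi_i=\beta_i(\psi_{i-1})$ is a negative constant for $2\le i\le m$, and the state lies in $D$. Since $\psi_m=-y^{(m)}-\kappa<0$, we get $-y^{(m)}<\kappa\le1$. ∎

**Lemma 2.** For $0<y\le1$, we have $g(y)\le68\,y^{1-1/m}$. In particular, $\tau\ge m/68$.

*Proof.* Put $\alpha=1-1/m$. Let $I\subset(0,1]$ be a compact interval with $\max_Ig<2\min_Ig$. Let $Q$ be the maximum of $(g(y_2)-g(y_1))/(y_2-y_1)^\alpha$ over $y_1<y_2$ in $I$. It is attained, because $g$ is Lipschitz on $I$. Fix a maximizing pair, and put $\ell=y_2-y_1$ and $P=\alpha Q\ell^{-1/m}$. For $y\in[y_1,y_2]$, maximality and concavity give
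$$g(y_2)-g(y)\ge Q\big(\ell^\alpha-(y-y_1)^\alpha\big)\ge P(y_2-y).$$
In the same way, $g(y)-g(y_1)\ge P(y-y_1)$.

If $m$ is even, apply Lemma 1 with $\gamma=g(y_2)$ and $y(0)=y_1$, and set $w=y_2-y$. If $m$ is odd, apply it with $\gamma=g(y_1)$ and $y(0)=y_2$, and set $w=y-y_1$. In both cases,
$$w(0)=\ell,\qquad 0\le w(t)\le\ell e^{-Pt},\qquad(-1)^mw^{(m)}\le1.$$

Interpolate $w$ at $t_j=3(m+j)/P$, $j=1,\dots,m$, and evaluate at $0$. The absolute values of the Lagrange weights sum to at most $\binom{2m}{m-1}2^{m-1}\le8^m/2$. The remainder equals $(-1)^mw^{(m)}(s)\prod_jt_j/m!$ for some $s$, so it is at most $(12/P)^m$. Therefore
$$\ell\le\tfrac12 8^me^{-3m}\ell+(12/P)^m.$$
This gives $\ell\le2(12/P)^m$, i.e., $Q\le12\cdot2^{1/m}/\alpha\le34$.

Finally, take $I=[y',y]$ and let $g(y')$ decrease to $g(y)/2$. We obtain $g(y)/2\le34y^\alpha$. ∎

Fix $0<y_0\le2^{-m}$ and write $g_0=g(y_0)$. For $\theta\in(0,1)$, let $y$ solve $\dot y=(1-\theta)g_0-g(y)$ with $y(0)=y_0$. Then $w=(y_0-y)/g_0$ satisfies
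$$\dot w=\theta+h(w),\qquad w(0)=0,\qquad h(w):=\frac{g(y_0-g_0w)-g_0}{g_0}. \tag{6}$$
The derivative $P_k(\theta):=w^{(k)}(0)$ is a polynomial in $\theta$, and $P_1=\theta$. For $k\ge2$, it has degree at most $k-1$, and its coefficient of $\theta^{k-1}$ is
$$h^{(k-1)}(0)=(-1)^{k-1}g^{(k-1)}(y_0)\,g_0^{k-2}. \tag{7}$$

The next lemma is a local, one-sided inequality of Landau–Kolmogorov type.

**Lemma 3.** With $A=6000$, we have $|P_k(\theta)|\le A^m/g_0$ for $\theta\in[0,1]$ and $1\le k\le m-2$.

*Proof.* By continuity, we may take $\theta\in(0,1)$. By Lemma 2, $\int_{y_0}^1dy/g\ge L:=m/136$. Since $|\dot y|<g(y)$, the solution stays in $(0,1]$ on $[-L,L]$, and Lemma 1 applies there. So $F(t)=y(t)+t^m/m!$ satisfies $|F|\le2$, and $F^{(m-1)}$ is nondecreasing.

Take differences of order $m-1$ with step $L/(2m)$ in $[-L,-L/2]$ and in $[L/2,L]$. Each interval contains a point where $|F^{(m-1)}|\le2(4m/L)^{m-1}$. By monotonicity, this bound holds on $[-L/2,L/2]$.

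The Taylor polynomial of $F$ at $0$ of degree $m-2$ is therefore at most $2+(2m)^m/m!\le7^m$ in modulus on $[-L/2,L/2]$. By (5), it is at most $21^m$ on the disc $|t|\le L/2$. Cauchy's estimate gives $|y^{(k)}(0)|\le k!\,(272/m)^k21^m\le A^m$. ∎

### B. Lower Bounds

**Theorem 1** (Power functions). If a cascade is valid and $\beta_1(s)=-p|s|^q$ for $s<0$, then $q\ge1-1/m$ and $T\ge\tau\ge c\,\sigma m^2$. Here $c>0$ is an absolute constant, and $\beta_2,\dots,\beta_m$ are arbitrary.

*Proof.* Letting $y\to0$ in Lemma 2 gives $\eta:=1-q\le1/m$. If $\eta\le0$, then $\tau=\infty$. Otherwise, $\tau=1/(p\eta)$. Lemma 2 covers $m<5$, so let $m\ge5$, $j=m-3$ and $y_0=2^{-m}$.

By (5), a polynomial of degree at most $j$ has its coefficient of $\theta^j$ bounded by $4^j$ times its maximum modulus on $[0,1]$. Applying this to $P_{j+1}$, with (7) and Lemma 3, we get
$$(4A)^m\ge|g^{(j)}(y_0)|\,g_0^{\,j}\ge\tfrac12\,p^{j+1}\eta\,(j-2)!\;y_0 .$$
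Multiplying by $\eta^{m-3}\le m^{3-m}$ gives $(p\eta)^{m-2}\le2(8A)^mm^{3-m}/(m-5)!$. By Stirling's formula, $p\eta=O(m^{-2})$. ∎

For an arbitrary $g$, the leading coefficient alone is not enough, so we use the whole family (6). Rellich showed that $\dot w=f(w)$ has no nonconstant entire solution if $f$ is entire and not affine [12]. The next lemma is a quantitative statement of the same kind. It assumes no analyticity and uses only finitely many derivatives.

**Lemma 4.** Let $\varepsilon=1/2000$, and let $m$ exceed a sufficiently large absolute constant. If $y_0\le2^{-m}$ and $g(y_0)\ge m^{-\varepsilon m}$, then
$$|g'(y_0)g''(y_0)|\,g(y_0)\le m^{-3/2}.$$

*Proof.* Put $B=m^{2\varepsilon m}$ and $\rho=m^{9/10}$. Replace $h$ by its Taylor polynomial of degree $m-3$. This does not change $P_1,\dots,P_{m-2}$, and it makes the solution of (6) analytic in $(t,\theta)$. Define
$$\tilde w(t,\theta)=\sum_{k=1}^{m-2}P_k(\theta)\frac{t^k}{k!},\qquad V=\tilde w_t,\quad W=\tilde w_\theta,\quad Z=\tilde w_{\theta\theta}.$$
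Primes on these functions denote $t$-derivatives. We will show that $V$ has no zero in a large disc.

*Step 1: an identity that does not involve $h$.* By Lemma 3 and (5), $|\tilde w|\le(11A)^me^{m+1}m^{\varepsilon m}$ for complex $|t|\le m+1$, $|\theta|\le2$. By Cauchy's estimate, all partial derivatives of $\tilde w$ of order at most three are bounded by $B$ for $|t|\le m$, $|\theta|\le1$.

The solution of (6) satisfies $w_{t\theta}=1+h'(w)w_\theta$ and $w_{tt}=h'(w)w_t$. Hence $w_tw_{t\theta}-w_{tt}w_\theta=w_t$. It follows that the polynomials
$$\begin{aligned}E&:=VW'-V'W-V,\\ E'&=VW''-V''W-V',\\ E_\theta&=W'^2-W'-WW''+VZ'-V'Z\end{aligned}$$
are divisible by $t^{m-4}$. They are bounded by $5B^2$ for $|t|\le m$, $|\theta|\le1$. By Schwarz's lemma, for $|t|\le2\rho$,
$$|E|,\ |E'|,\ |E_\theta|\le5B^2(2m^{-1/10})^{m-4}\le B^{-84}.$$

Fix $\theta\in\{1/2,1\}$. Choose $\delta\in[B^{-21},B^{-20}]$ that is not the modulus of a critical value of $V$. The three errors above are at most $\delta^4$. Put $H=V'/V$ and $\chi=E/V$.

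*Step 2: estimates where $V$ is small.* Direct substitution gives
$$\begin{aligned}V'^2&=V\big(V'W''-V''(W'-1)\big)+V''E-V'E',\\ HW&=W'-1-\chi,\\ W^2H'&=VZ'-V'Z-E_\theta+W'\chi-W\chi'.\end{aligned}$$
Suppose $|t|\le2\rho$ and $\delta/2\le|V(t)|\le2\delta$. Then $|\chi|\le2\delta^3$ and $|\chi'|\le6B\delta^2$. The first identity gives $|V'|\le3B\delta^{1/2}$, and the third then gives
$$|W^2H'|\le4B^2\delta^{1/2}\le4B^{-8}. \tag{8}$$

*Step 3: if $|t_0|\le\rho$ and $|V(t_0)|=\delta$, then*
$$|H'(t_0)|\le\big(1+|H(t_0)|^2\big)/B. \tag{9}$$
If $|W(t_0)|\ge B^{-3}$, this follows from (8). If $|W'(t_0)-1|\ge1/10$, then $|HW|\ge1/11$ at $t_0$, and (8) gives $|H'|\le484B^{-8}|H|^2$.

In the remaining case, let $\Delta$ be the closed disc of radius $r=B^{-2}$ around $t_0$, and let $S=\max_\Delta|V|$. We have $|W'-1|\le1/8$ on $\Delta$, and hence $|W|\ge3r/4$ on $\partial\Delta$. From $V'W=(W'-1)V-E$ and the maximum principle,
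$$|V'|\le\frac4{3r}\Big(\frac S8+\delta^4\Big)\quad\text{on }\Delta.$$
So $|V-V(t_0)|\le S/6+2\delta^4$ on $\Delta$. This gives $S\le2\delta$, and then $|V-V(t_0)|\le\delta/2$. Thus $H$ is holomorphic on $\Delta$, and (8) holds there. We get $|H'|\le8B^{-4}$ on $\partial\Delta$, and therefore at $t_0$. This proves (9).

*Step 4: $V$ has no zero in $|t|\le\rho/2$.* Write $V=\theta\prod_j(1-t/t_j)$. The polynomial $\prod_j(1-s/|t_j|)$ equals $1$ at $s=0$. By (5), its modulus is at least $7^{-m}$ at some $s\in[\rho/2,\rho]$. Hence $|V|\ge7^{-m}/2>\delta$ on the circle $|t|=s$.

Suppose that $V$ has a zero in $|t|\le\rho/2$. The component of $\{|V|<\delta\}$ containing it lies inside this circle and is simply connected by the maximum principle. Its boundary $\Gamma$ is a smooth Jordan curve that encloses $N$ zeros, with $1\le N\le m$. Every line meets $\Gamma$ at most $2m$ times, so Crofton's formula bounds its length by $2\pi m\rho\le m^3$.

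On $\Gamma$, the form $H\,dt=i\,d\arg V$ is purely imaginary and never zero. Since the tangent of $\Gamma$ turns once, the argument of $H$ changes by $-2\pi$. Thus
$$\Big|\oint_\Gamma H\,dt\Big|=\oint_\Gamma|H|\,|dt|=2\pi N,\qquad\oint_\Gamma\Big|\frac{H'}H\Big|\,|dt|\ge2\pi .$$

If $|H|\ge1$ on all of $\Gamma$, then (9) gives $2\pi\le4\pi N/B$, which is false. So $|H(t_*)|<1$ at some $t_*\in\Gamma$. By (9), $\arctan|H|$ varies by at most $m^3/B$ on $\Gamma$. Hence $|H|\le2$ and $|H'|\le5/B$ on $\Gamma$. But then
$$2\pi\le\Big|\oint_\Gamma\big(H-H(t_*)\big)\,dt\Big|\le5m^6/B,$$
which is also false.

*Step 5: conclusion.* The function $f=\log(V/\theta)$ is holomorphic in $|t|<\rho/2$, with $f(0)=0$ and $\mathrm{Re}f\le\ln(2B)$. Carathéodory's coefficient inequality gives $|f'''(0)|\le96\ln(2B)/\rho^3$. On the other hand, differentiating $(\log w_t)_t=h'(w)$ twice gives
$$f'''(0)=h'''(0)\,\theta^2+h'(0)h''(0)\,\theta .$$
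Four times the value at $\theta=1/2$, minus the value at $\theta=1$, is $h'(0)h''(0)=-g'(y_0)g''(y_0)g_0$. Its modulus is therefore at most $480\ln(2B)/\rho^3\le m^{-3/2}$. ∎

**Theorem 2** (Arbitrary functions). There is an absolute constant $c>0$ such that every valid cascade satisfies $T\ge\tau\ge c\,\sigma\,m\ln m$.

*Proof.* By Lemma 2, it suffices to consider large $m$. We may also assume $\tau\le m\ln m$. Put $y_1=m^{-\varepsilon m/2}$ and $J=[y_1,2^{-m}]$.

Since $g$ is increasing, $\tau\ge y/g(y)$ for every $y$. Thus $g\ge y_1/\tau\ge m^{-\varepsilon m}$ on $J$, and Lemma 4 gives
$$\int_J\big|(g'^2)'\big|\,dy\le2m^{-3/2}\int_J\frac{dy}{g}\le2m^{-3/2}\tau\le1 .$$
By Lemma 2 and the mean value theorem, $g'\le272$ at some point of $[2^{-m-1},2^{-m}]$. Hence $g'\le273$ on all of $J$.

Lemma 2 also gives $g(y_1)\le68m^{\varepsilon/2}y_1\le my_1$. So $g(y)\le274y$ for $my_1\le y\le2^{-m}$, and
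$$\tau\ge\frac1{274}\Big(\frac\varepsilon2\,m\ln m-m\ln2-\ln m\Big).$$
The claim follows for large $m$. ∎

The constant in Thm. 2 is very small. For small $m$, the next bound is more useful. Its last step is the classical Gauss–Radau argument for moment problems [13].

**Theorem 3** (Explicit bound). Every valid cascade satisfies
$$\Big(\frac T{T^*}\Big)^m\ge\binom{m-1}{\lfloor(m-1)/2\rfloor}^2 .$$

*Proof.* Assume $T<\infty$. For small $\lambda>0$, set $\xi^\lambda_{m-1}=\min(\xi_{m-1},-\lambda)$, and obtain $\xi^\lambda_{m-2},\dots,\xi^\lambda_0$ from (3). As in Sec. II-B, these functions are nondecreasing. Hence $\beta_i(\xi^\lambda_{i-1})\le\xi^\lambda_i<0$, by downward induction on $i$.

They therefore describe a trajectory from $x^0$ that stays in $D$ and has $\psi_m\le0$ a.e. Its input is at most $\kappa\le1$. Also, $|\xi^\lambda_{i-1}-\xi_{i-1}|(t)\le\int_0^t|\xi^\lambda_i-\xi_i|$, so $\xi_0^\lambda\to\xi_0$ locally uniformly.

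Extend $\xi_0^\lambda$ and $\xi_0$ by $-1$ for $t<0$. In the limit, $\nu:=\xi_0^{(m)}\le1$ in the sense of distributions. So $\nu$ is a measure supported in $[0,T]$, with $\nu\le dt$.

Write $m-1=2n+a$ with $a\in\{0,1\}$. Let $\pi_n$ be the monic orthogonal polynomial of degree $n$ for the weight $s^a$ on $[0,1]$. The Jacobi norm formula [14] gives $\int_0^1s^a\pi_n^2\,ds=m^{-1}\binom{m-1}n^{-2}$. Put $K(t)=T^{m-1}s^a\pi_n(s)^2$ with $s=1-t/T$. Then $K\ge0$ on $[0,T]$, and $m-1$ integrations by parts give
$$(m-1)!=\int K\,d\nu\le\int_0^TK\,dt=\frac{T^m}m\binom{m-1}n^{-2}.\qquad∎$$

### C. Matching Constructions

Let $\eta=1/(2m)$. Given a function $G$ and a rate $\omega$, define
$$\beta_i(s)=d\,\omega^i\,\mathrm{sign}(s)\,G\Big(\frac{|s|}{d\,\omega^{i-1}}\Big). \tag{10}$$

**Theorem 4.** The following cascades (10) satisfy $|\kappa|\le M$ on $D$, and are therefore valid.

(a) For $G(y)=y^{1-\eta}(y+\delta)^\eta$, $\delta=1/m!$ and $\omega=1/(12\sigma)$, we have $T\le24\,\sigma m(\ln m+4)$.

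(b) For the power function $G(y)=2y^{1-\eta}$ and $\omega=1/(16m\sigma)$, we have $T\le64\,\sigma m^2$.

In both cases, a continuous input with $|u|\le M$ produces $\psi_m\equiv0$ from $x^0$ for all $t\ge0$.

*Proof.* The rate $\omega$ multiplies $\kappa$ by $\omega^m$ and $T$ by $1/\omega$. We therefore compute with $\omega=1$. With $y_i=-\psi_i$, the equation $\psi_m=0$ reads
$$\dot y_i=y_{i+1}-G(y_i),\qquad y_m=0, \tag{11}$$
and $\kappa=-y_0^{(m)}$.

Put $\Lambda(y)=G(y)/y$. This function is decreasing, is at least $1$ on $(0,4^m]$, and is at most $2$ on $[1,\infty)$. For $k\le m$, the function $y\Lambda(y)^k$ is increasing and tends to $0$ as $y\to0$.

*Derivative bounds.* Consider (11) with any length $n\le m$, i.e., with $y_n=0$. Take a point where $y_0,\dots,y_{n-1}>0$, $y_0\le1$ and $y_{i+1}\le2G(y_i)$. This includes all of $D$, and it implies $y_i\le4^i$.

Define the series
$$a(t)=1-\sqrt{1-8t}=\sum_{k\ge1}a_kt^k,\qquad\frac1{1-a(t)}=\sum_{k\ge0}c_kt^k,$$
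and set $a_0=1$. Then $a_k\le c_k\le8^k$ and $(k+1)a_{k+1}=4c_k$. We claim that
$$|y_i^{(k)}|\le k!\,a_k\,y_i\Lambda(y_i)^k,\qquad0\le k\le m. \tag{12}$$

Assume (12) up to order $k<m$. If $f$ is holomorphic with $|f|\le S$ on the disc $|z-y_i|<y_i$, then Cauchy's estimate and Faà di Bruno's formula give
$$|(f\circ y_i)^{(k)}|\le S\,k!\,c_k\,\Lambda(y_i)^k. \tag{13}$$
For $f=G$, we may take $S=2G(y_i)$. Since $y_{i+1}\le2G(y_i)$ and $2G(y_i)\ge y_i$, we also have $y_{i+1}\Lambda(y_{i+1})^k\le2y_i\Lambda(y_i)^{k+1}$. Differentiating (11) $k$ times now yields
$$|y_i^{(k+1)}|\le4\,k!\,c_k\,y_i\Lambda(y_i)^{k+1}.$$
This is (12) at order $k+1$.

*Input bound.* In case (b), (12) gives $|y_0^{(m)}|\le m!\,16^m\le(16m)^m$.

In case (a), put $R(z)=G(z)-z$. For $\mathrm{Re}\,z>0$,
$$|R(z)|=|z|\,|(1+\delta/z)^\eta-1|\le\delta .$$
Apply (13) to $R$, with $S=\delta$ if $y_i\ge\delta$ and with $S=4G(y_i)$ otherwise. In both cases, $|(R\circ y_i)^{(k)}|\le8\delta\,k!\,8^k$ for $k<m$. System (11) has the form $\dot y=Ny-R(y)$, where $R$ acts componentwise and $\|N\|_\infty\le2$. Hence
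$$|y_0^{(m)}|\le2^m4^m+\sum_{k<m}2^{m-1-k}\,8\delta\,k!\,8^k\le2\cdot8^m\le12^m .$$

*Deadline.* At $x^0$, we have $y_{i+1}=G(y_i)$ for $i<m-1$, so $y_i\le2^i$. Let $\dot v=-G(v)/2$ with $v(0)=4^m$, and put $Y_i=2^{-i}v$. The properties of $\Lambda$ give
$$\dot Y_i+G(Y_i)\ge G(Y_i)/2\ge Y_{i+1}.$$
By comparison, $y_i\le Y_i$, so $T\le2\int_0^{4^m}dv/G(v)$. In case (a), this is at most $2\big(2m+\ln(4^mm!)\big)\le2m(\ln m+4)$. In case (b), it equals $4m$.

*Realization.* Along the solution from $x^0$, each $y_i$ is nonincreasing, so $y_{i+1}\le G(y_i)$. The positive components therefore form a system of some length $n\le m$, and the bounds above hold except at finitely many times.

If $y_{i+1}$ is $C^m$, then $y_i$ is $C^m$ while it is positive. By (12), its derivatives up to order $m$ tend to zero as $y_i\to0$. So $y_i$ is $C^m$ on $[0,\infty)$. By downward induction, $b=-y_0$ is $C^m$, and $u=b^{(m)}$ is the required input. ∎

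**Remark 1** (**A margin removes the logarithm**). Following the tightening idea of [5], apply (10) to $b-\mu$, where $0<\mu\le d$. Use $G(y)=y$ and $\omega=1/(12\sigma)$, and replace $d$ by $d+\mu$ in (10) and in $D$. The proof above, with $R=0$, shows that this cascade is valid and that $b\ge0$ from time
$$24\sigma\big(m\ln4+\ln(1+d/\mu)\big)$$
onward. A margin $\mu=2^{-m}d$ already gives $O(\sigma m)$. Thus, the logarithm in Thm. 2 is the cost of exact finite-time convergence without a margin.

**Remark 2** (**Scope**). Thms. 1–3 use only the inequality $\kappa\le M$ on $D$. They therefore extend to any affine system for which $(b,\dots,L_f^{m-1}b)$ takes every value in $D$ at some state where the HOCLBF inequality holds and no admissible input gives $b^{(m)}>M$. They do not cover time-varying functions or validity on smaller regions. They bound the deadline certified by $\psi_m\ge0$, and a particular closed loop may arrive earlier. Thm. 4 provides an admissible input for all times, but we do not claim that every QP controller remains in $D$.

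## V. Case Study

Consider a vehicle with position $b$ and bounded jerk, so that $m=3$. With $d=1$ m and $M=1$ m/s³, the formula $\mathcal G_{[t_a,t_b]}(b\ge0)$ can be satisfied for $t_a\ge6^{1/3}\approx1.82$ s. By Thm. 3, no valid HOCLBF certifies a deadline below $24^{1/3}\approx2.88$ s. Certifying the optimal deadline would take at least four times the jerk. Thms. 1 and 3 give the following values.

| $m$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Required authority, relative to the optimum, is at least | 4 | 9 | 36 | 100 |
| Required exponent $q_1$ is at least | 2/3 | 3/4 | 4/5 | 5/6 |

The exponent condition agrees with the nonsingularity condition of [9]. It shows that the choice $q_1=1/3$, used in [1] for a unicycle, is never valid for (1), whatever the gains and the bound $M$.

## VI. Conclusion

We determined, up to absolute constants, the shortest deadline that a HOCLBF valid on $D$ can certify for a chain of $m$ integrators starting at rest. It has order $m^2$ for power functions and order $m\log m$ for arbitrary functions, while the minimum time has order $m$. The sharp constants, and the corresponding question for cascades that switch during the approach, remain open.
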